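\documentclass[11pt]{article}
\usepackage{times}
\usepackage[margin=2.3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,dsfont,booktabs}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=blue,urlcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\newcommand{\tr}{\operatorname{Tr}}
\newcommand{\ox}{\otimes}
\newcommand{\ve}{\varepsilon}
\newcommand{\one}{\mathds{1}}
\newcommand{\id}{\mathrm{id}}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle#1|}
\newcommand{\proj}[1]{|#1\rangle\!\langle#1|}
\newcommand{\cB}{\mathcal B}
\newcommand{\cF}{\mathcal F}
\newcommand{\cO}{\mathcal O}
\newcommand{\EE}{\mathbb E}
\newcommand{\MIO}{\mathrm{MIO}}
\newcommand{\DIO}{\mathrm{DIO}}
\newcommand{\IO}{\mathrm{IO}}
\newcommand{\DIIO}{\mathrm{DIIO}}
\newcommand{\LICC}{\mathrm{LICC}}
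\newcommand{\LQICC}{\mathrm{LQICC}}
\newcommand{\SI}{\mathrm{SI}}
\newcommand{\SQI}{\mathrm{SQI}}
\newcommand{\QIP}{\mathrm{QIP}}
\newcommand{\dsec}{d_{\mathrm{sec}}}

\title{\Large\textbf{Second Order Analysis of Coherence Distillation and\\ Incoherent Randomness Extraction by Completing a Square}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Hayashi, Fang and Wang showed that distillable coherence equals incoherently extractable randomness in the one-shot regime. They also found the second order expansion of both quantities for finite-dimensional states and fixed purified distance error $\ve\in(0,1)$. Their results hold under MIO, DIO, IO and DIIO without assistance, and under QIP with assistance. The expansion of assisted randomness also holds under LICC, LQICC, SI and SQI. We give a short proof of all these statements in which the only theorems quoted are those of Uhlmann and Berry--Esseen. For each hash function, a polar decomposition defines a distillation channel. Completing a square bounds the error of this channel by an expression that can be averaged over hash functions in one line. This step replaces the leftover hash lemma, the smooth entropies and the conversions between them, and it covers the assisted and unassisted settings at once. As a by-product, the one-shot quantities above lie between $D_H^{\ve^2-\delta}(\rho\|\Delta(\rho))-\log(1/\delta)$ and $D_H^{\ve^2}(\rho\|\Delta(\rho))$ for every $\delta\in(0,\ve^2]$. Here $D_H$ is the hypothesis testing relative entropy and $\Delta$ dephases the system of the distilling party.
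\end{abstract}

{\hypersetup{linkcolor=black}\tableofcontents}

\section{Introduction}

In a distillation task, $n$ copies of a noisy state are converted by free operations into as many standard units of a resource as an error tolerance $\ve$ permits. The leading term of the optimal yield is linear in $n$. The next term, of order $\sqrt n$, is the first to depend on $\ve$, and it measures the price of having only finitely many copies. To find it, one needs one-shot upper and lower bounds whose error parameters nearly coincide. For the resource theory of coherence this was accomplished by Hayashi, Fang and Wang~\cite{HFW21}. The purpose of this paper is to prove their results by a much shorter route.

\paragraph{Unassisted coherence distillation and randomness extraction}
Winter and Yang~\cite{WY16} identified the asymptotic distillation rate, and one-shot bounds followed in~\cite{RFWA18,ZLY19}. The second order term was obtained in~\cite{HFW21} by showing that distillation is exactly equivalent to extracting private randomness. The converse there is a brief hypothesis testing argument. Achievability takes four steps:
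\begin{enumerate}
\item[(i)] a leftover hash lemma for the smooth min-entropy in purified distance;
\item[(ii)] a comparison of the smooth max-relative entropy with a classical information spectrum quantity;
\item[(iii)] an identity that transfers this quantity from the adversary's system to the original state;
\item[(iv)] a comparison of the information spectrum quantity with the hypothesis testing relative entropy.
\end{enumerate}
Steps (i), (ii) and (iv) are theorems of Tomamichel and Hayashi~\cite{TH13}. The resulting bound has two slack parameters and correction terms that depend on the spectra of the state and of its dephased version.

We bypass all four steps by estimating the distillation error directly. For every integer $m\ge1$ and every Hermitian $T$, we find a hash function and an associated free channel that produce the maximally coherent state of dimension $m$ with
\begin{equation}\label{eq:intro}
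 \text{error}^2\ \le\ \tr[\rho(\one-T)^2]+(m-1)\tr[\Delta(\rho)T^2].
\end{equation}
The proof is a polar decomposition, the positivity of one square, and the Cauchy--Schwarz inequality. Choosing $T$ to be an optimal test gives a lower bound that matches the converse to second order.

\paragraph{Assisted coherence distillation and randomness extraction}
In the assisted task, introduced in~\cite{CSR16} and developed in~\cite{SRBL17,YVH19}, Bob distills with the help of Alice, who holds a correlated system. This case receives its own protocol and its own entropy relations in~\cite{HFW21}. Our argument never uses the rank of the projectors that define $\Delta$. It therefore applies unchanged when $\proj b$ is replaced by $\one_A\ox\proj b$.

\paragraph{Related work and origin of the ideas}
The family of channels we use, and its analysis by Uhlmann's theorem, come from~\cite{WY16,ZLY19,HFW21}. The converse is that of~\cite{RFWA18,HFW21}. The member of the family that we select is a coherent form of the pretty good measurement~\cite{Bel75,HW94}. The link between privacy amplification and the decoding of a conjugate observable is known from the duality theory of Renes~\cite{Ren11} and Tsurumaru~\cite{Tsu22}. Beigi and Gohari~\cite{BG14} analyzed the pretty good measurement through the collision divergence.

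Closest in method is Cheng~\cite{Che23}, who uses a trace inequality to bound the error of that measurement by a binary testing error, and only then averages over codes. Can and Wilde~\cite{CW26} carried this over to entanglement distillation. Our one-shot bound has the same form as theirs. The quadratic function of $T$ that we use in place of Cheng's inequality is the one in the variational formula for the measured collision divergence~\cite{BFT17}. That divergence is also central to the trace distance analysis of privacy amplification by Regula and Tomamichel~\cite{RT26}. For MIO and DIO, dimension-independent one-shot bounds were recently derived from a semidefinite program by Lin, Li and Fang~\cite{LLF26}.

What we contribute is the direct derivation of~\eqref{eq:intro} and its use to prove the results of~\cite{HFW21}. It needs no smoothing, no linear hash functions or conjugate basis, and no operator inequality. We know of no earlier proof of those results along these lines.

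\begin{table}[ht]
\centering
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{@{}lll@{}}\toprule
\textbf{Setting} & \textbf{Statement} & \textbf{Reference}\\\midrule
Unassisted & $C^\ve_{d,\cO}=\ell^\ve_\cO$ for $\ve\in[0,1]$ & Theorem~\ref{thm:equal}\\
 & second order expansion of $C^\ve_{d,\cO}$ and $\ell^\ve_\cO$ for $\ve\in(0,1)$ & Theorem~\ref{thm:second}\\\midrule
Assisted & $C^\ve_{d,\QIP}=\ell^\ve_\QIP$ for $\ve\in[0,1]$ & Theorem~\ref{thm:equalA}\\
 & second order expansion of $C^\ve_{d,\QIP}$ and $\ell^\ve_\cF$ for $\ve\in(0,1)$ & Theorem~\ref{thm:secondA}\\\bottomrule
\end{tabular}
\caption{The main results of~\cite{HFW21} and where they are proved here. States are arbitrary and finite-dimensional, $\cO\in\{\MIO,\DIO,\IO,\DIIO\}$ and $\cF\in\{\LICC,\LQICC,\SI,\SQI,\QIP\}$.}
\label{tab}
\end{table}

\paragraph{Outline and main contributions}
Table~\ref{tab} lists the results.
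\begin{itemize}
\item Section~\ref{sec:un} proves the one-shot equality, the bound~\eqref{eq:intro} and the expansion without assistance. The new step is Proposition~\ref{prop:hash}.
\item Section~\ref{sec:as} reads off the assisted results from the same propositions.
\item Section~\ref{sec:sc} records the strong converse property.
\item Section~\ref{sec:stein} proves the known expansion of the hypothesis testing relative entropy. This expansion is quoted in~\cite{HFW21}; we include it so that no part of the work is left to a reference.
\end{itemize}

\section{Preliminaries}\label{sec:pre}

All systems are finite-dimensional and logarithms are binary. For positive semidefinite $X,Y$ let $F(X,Y):=\|\sqrt X\sqrt Y\|_1$. The purified distance between states is $P:=\sqrt{1-F^2}$. A system $L$ with basis $\ket1,\dots,\ket m$ has maximally mixed state $\pi_L$ and maximally coherent state $\Psi_L:=\frac1m\sum_{k,l}\ket k\!\bra l$. Note that $P(\tau,\Psi_L)^2=1-\tr[\tau\Psi_L]$.

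We use Uhlmann's theorem~\cite{Uhl76} in the following form. If $\ket\xi_{QR}$ and $\ket\phi_{KR}$ are vectors, not necessarily normalized, and $|K|\ge|Q|$, then
\begin{equation}\label{eq:uhl}
 \max_{U:Q\to K\text{ isometry}}|\bra\phi U\ket\xi|=F(\xi_R,\phi_R).
\end{equation}

Throughout, $Q$ denotes a system equipped with mutually orthogonal projectors $\{M_b\}_{b\in\cB}$ that sum to $\one$, and
\[
 \Delta(X):=\sum_b M_bXM_b .
\]
Without assistance $Q=B$ and $M_b=\proj b$. With assistance $Q=AB$ and $M_b=\one_A\ox\proj b$, and we write $\Delta_B$ for $\Delta$. Several copies carry the product projectors, so $\Delta(\rho^{\ox n})=\Delta(\rho)^{\ox n}$. The support of $\Delta(\rho)$ contains that of $\rho$: if $\Delta(\rho)\ket v=0$, then $\sqrt\rho M_b\ket v=0$ for every $b$, and hence $\rho\ket v=0$.

A \emph{test} is an operator $0\le T\le\one$. For states with $\operatorname{supp}\rho\subseteq\operatorname{supp}\sigma$ and $\alpha\in[0,1)$, set
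\begin{align*}
 D_H^\alpha(\rho\|\sigma)&:=-\log\min\{\tr[\sigma T]: T\text{ a test},\ \tr[\rho(\one-T)]\le\alpha\},\\
 D(\rho\|\sigma)&:=\tr[\rho(\log\rho-\log\sigma)],\qquad
 V(\rho\|\sigma):=\tr[\rho(\log\rho-\log\sigma)^2]-D(\rho\|\sigma)^2 .
\end{align*}
All three are finite. Let $\Phi$ be the standard normal distribution function. The next lemma is due to Tomamichel and Hayashi~\cite{TH13} and Li~\cite{Li14}, and is proved in Section~\ref{sec:stein}.

\begin{lemma}\label{lem:stein}
Let $\rho,\sigma$ be states with $\operatorname{supp}\rho\subseteq\operatorname{supp}\sigma$, let $\alpha\in(0,1)$, and let $\alpha_n=\alpha+O(n^{-1/2})$. Then, as $n\to\infty$,
\[
 -O(1)\le D_H^{\alpha_n}(\rho^{\ox n}\|\sigma^{\ox n})-nD(\rho\|\sigma)-\sqrt{nV(\rho\|\sigma)}\,\Phi^{-1}(\alpha)\le\log n+O(1).
\]
\end{lemma}

\section{Coherence distillation and randomness extraction without assistance}\label{sec:un}

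The definitions in this section and the next are those of~\cite{HFW21}. The propositions are stated for a general system $Q$, so that Section~\ref{sec:as} can reuse them.

\subsection{Resource theory of coherence}

A state is incoherent if it is diagonal in the reference basis. A channel $\Lambda$ belongs to
\begin{itemize}
\item MIO if it maps incoherent states to incoherent states;
\item DIO if $\Lambda\circ\Delta=\Delta\circ\Lambda$;
\item IO if it has incoherent Kraus operators, that is, Kraus operators mapping each basis vector to a multiple of a basis vector;
\item DIIO if it belongs to both DIO and IO.
\end{itemize}
Each of these classes $\cO$ is closed under composition, and $\id\in\DIIO\subseteq\cO\subseteq\MIO$.

\subsection{Frameworks of distillation and extraction}

The one-shot distillable coherence is
\[
 C^\ve_{d,\cO}(\rho_B):=\sup\{\log|C|:\ \Lambda_{B\to C}\in\cO,\ P(\Lambda(\rho_B),\Psi_C)\le\ve\}.
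\]

To describe extraction, let $\rho$ be a state on $Q$ with purification $\ket\psi_{QR}$, where Eve holds $R$. Bob measures $\{M_b\}$ and applies a function $f:\cB\to\{1,\dots,m\}$ to the outcome. With $\Pi_k:=\sum_{b:f(b)=k}M_b$, his output $L$ and Eve's system are left in the state
\[
 \rho^f_{LR}=\sum_{k=1}^m\proj k\ox\tau_k,\qquad \tau_k:=\tr_Q\big[\Pi_k\proj\psi\Pi_k\big].
\]
Its insecurity is
\[
 \dsec(\rho,f):=\min_{\omega_R}P(\rho^f_{LR},\pi_L\ox\omega_R),
\]
where the minimum is over states. Proposition~\ref{prop:lift} shows in particular that this number does not depend on the purification.

In a general protocol Bob first applies a channel $\Lambda\in\cO$, and Eve receives its Stinespring environment. She then holds the purifying system of $\Lambda(\rho_B)$. The one-shot extractable randomness is therefore
\[
 \ell^\ve_\cO(\rho_B):=\sup\{\log m:\ \Lambda\in\cO,\ f\text{ takes values in }\{1,\dots,m\},\ \dsec(\Lambda(\rho_B),f)\le\ve\}.
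\]

\subsection{Relation between distillation and extraction}

Given $f$, choose a system $K$ and operators $W_k:Q\to K$ with $W_k^\dagger W_k=\Pi_k$. Then $\sum_k\ket k\ox W_k$ is an isometry, and discarding $K$ gives a channel from $Q$ to $L$:
\[
 \Gamma(X):=\sum_{k,l}\tr[W_kXW_l^\dagger]\,\ket k\!\bra l .
\]
We call any such channel a \emph{lift} of $f$. Summing the matrix entries of $\Gamma(\rho)$ gives
\begin{equation}\label{eq:fid}
 \tr[\Gamma(\rho)\Psi_L]=\frac1m\tr[\rho W^\dagger W],\qquad W:=\sum_kW_k .
\end{equation}

\begin{proposition}\label{prop:lift}
Every lift $\Gamma$ satisfies $\Gamma\circ\Delta=\Delta_L\circ\Gamma$, and it belongs to $\DIIO$ when $M_b=\proj b$. Moreover, for every state $\rho$ on $Q$ and every $f$,
\begin{equation}\label{eq:lift}
 \dsec(\rho,f)=\min_{\Gamma\text{ a lift of }f}P(\Gamma(\rho),\Psi_L).
\end{equation}
\end{proposition}

\begin{proof}
Since $W_kM_b=0$ unless $k=f(b)$, both $\Gamma(\Delta(X))$ and $\Delta_L(\Gamma(X))$ equal $\sum_k\tr[\Pi_kX]\proj k$. For the same reason the Kraus operators $\sum_k\ket k\!\bra jW_k$, with $\{\ket j\}$ a basis of $K$, send the range of $M_b$ to multiples of $\ket{f(b)}$. This proves the first sentence.

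Enlarging $K$ does not change $\Gamma$, so let $|K|\ge\max\{|Q|,|R|\}$. The admissible $W_k$ are then the operators $U_k\Pi_k$ with $U_k$ an isometry. By~\eqref{eq:fid},
\[
 F(\Gamma(\rho),\Psi_L)=\frac1{\sqrt m}\big\|W\ket\psi\big\|=\max_{\phi}\frac1{\sqrt m}\Big|\sum_k\bra\phi U_k\Pi_k\ket\psi\Big|,
\]
where $\ket\phi_{KR}$ ranges over unit vectors. For fixed $\phi$ the $U_k$, including their phases, can be optimized separately. By~\eqref{eq:uhl} the result is $m^{-1/2}\sum_kF(\tau_k,\phi_R)=F(\rho^f_{LR},\pi_L\ox\phi_R)$. As $\phi_R$ ranges over all states on $R$, we obtain~\eqref{eq:lift}.
\end{proof}

\begin{theorem}[One-shot equality]\label{thm:equal}
For every state $\rho_B$, every $\ve\in[0,1]$ and every $\cO\in\{\MIO,\DIO,\IO,\DIIO\}$,
\[
 C^\ve_{d,\cO}(\rho_B)=\ell^\ve_\cO(\rho_B).
\]
\end{theorem}

\begin{proof}
By~\eqref{eq:lift}, the insecurity of $(\Lambda,f)$ is the least distillation error of $\Gamma\circ\Lambda$ over lifts $\Gamma$ of $f$. These channels lie in $\cO$, so $\ell^\ve_\cO\le C^\ve_{d,\cO}$. The identity channel is a lift of the identity function, with $W_k=\bra k$, so $C^\ve_{d,\cO}\le\ell^\ve_\cO$.
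\end{proof}

\subsection{Second order analysis}

The following proposition is the whole of the achievability argument.

\begin{proposition}[Hashing bound]\label{prop:hash}
Let $\rho$ be a state on $Q$, let $T$ be Hermitian, and let $m\ge1$ be an integer. There are a function $f:\cB\to\{1,\dots,m\}$ and a lift $\Gamma$ of $f$ such that
\begin{equation}\label{eq:hash}
 P(\Gamma(\rho),\Psi_L)^2\le\tr[\rho(\one-T)^2]+(m-1)\tr[\Delta(\rho)T^2].
\end{equation}
\end{proposition}

\begin{proof}
Fix $f$ and put $S:=\sum_k\Pi_k\rho\Pi_k$. Take polar decompositions $\sqrt\rho\,\Pi_k=U_k(\Pi_k\rho\Pi_k)^{1/2}$ with $U_k$ unitary, and let $\Gamma$ be the lift with $W_k=U_k\Pi_k$. Since $\sqrt S=\sum_k(\Pi_k\rho\Pi_k)^{1/2}$, we have $W\sqrt S=\sum_k\sqrt\rho\,\Pi_k=\sqrt\rho$. Hence $G:=W^\dagger W$ satisfies $\sqrt S\,G\sqrt S=\rho$.

The square of the Hermitian operator $S^{1/4}(G-mT)S^{1/4}$ has nonnegative trace. Expanding it gives
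\[
 0\le\tr[\rho G]-2m\tr[\rho T]+m^2\tr\big[(\sqrt S\,T)^2\big].
\]
By Cauchy--Schwarz, the last trace is at most $\|\sqrt S\,T\|_2^2=\tr[ST^2]$. Together with~\eqref{eq:fid} this yields
\begin{equation}\label{eq:fixed}
 P(\Gamma(\rho),\Psi_L)^2=1-\frac1m\tr[\rho G]\le1-2\tr[\rho T]+m\tr[ST^2].
\end{equation}

Now draw $f$ uniformly from all functions. The block $M_b\rho M_{b'}$ occurs in $S$ exactly when $f(b)=f(b')$, which has probability $1/m$ for $b\ne b'$. Thus $m\,\EE[S]=\rho+(m-1)\Delta(\rho)$. The mean of the right side of~\eqref{eq:fixed} is therefore the right side of~\eqref{eq:hash}, and some $f$ does at least as well as the mean.
\end{proof}

\begin{remark}
Let $Y:=\sum_ke^{2\pi ik/m}\Pi_k$. The $m$ states $Y^j\rho Y^{-j}$ average to $S$, and $G=S^{-1/2}\rho S^{-1/2}$ on the support of $S$. So $\frac1m\tr[\rho G]$ is the success probability of the pretty good measurement for these states, and~\eqref{eq:fixed} expresses the known fact that the sandwiched collision divergence dominates the measured one. For tests $T$, the version of~\eqref{eq:hash} without the squares on $T$ and $\one-T$ can also be obtained by applying Cheng's inequality~\cite{Che23} to $\rho$ and $mS-\rho$. None of these observations is needed in the proof.
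\end{remark}

\begin{proposition}[One-shot bounds]\label{prop:one}
Let $\rho$ be a state on $Q$ and let $\ve\in(0,1)$.
\begin{enumerate}
\item[(a)] For each $\delta\in(0,\ve^2]$ there are $m$ and $f:\cB\to\{1,\dots,m\}$ with $\dsec(\rho,f)\le\ve$ and
\[
 \log m\ge D_H^{\ve^2-\delta}(\rho\|\Delta(\rho))-\log(1/\delta).
\]
\item[(b)] If a channel $\Lambda_{Q\to L}$ maps $\Delta(\rho)$ to an incoherent state and $P(\Lambda(\rho),\Psi_L)\le\ve$, then
\[
 \log|L|\le D_H^{\ve^2}(\rho\|\Delta(\rho)).
\]
\end{enumerate}
\end{proposition}

\begin{proof}
(a) Let $T$ be an optimal test for $D_H^{\ve^2-\delta}(\rho\|\Delta(\rho))$, and put $\beta:=\tr[\Delta(\rho)T]>0$ and $m:=\lceil\delta/\beta\rceil$. Since $T^2\le T$ and $(\one-T)^2\le\one-T$, the right side of~\eqref{eq:hash} is at most $\ve^2-\delta+(m-1)\beta\le\ve^2$. Now apply~\eqref{eq:lift}.

(b) The test $T:=\Lambda^\dagger(\Psi_L)$ has $\tr[\rho(\one-T)]\le\ve^2$. It also has $\tr[\Delta(\rho)T]=1/|L|$, because every diagonal entry of $\Psi_L$ equals $1/|L|$.
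\end{proof}

\begin{theorem}[Second order expansion]\label{thm:second}
Let $\rho=\rho_B$ be a state, let $\ve\in(0,1)$ and let $\cO\in\{\MIO,\DIO,\IO,\DIIO\}$. For every $\delta\in(0,\ve^2]$,
\begin{equation}\label{eq:sand}
 D_H^{\ve^2-\delta}(\rho\|\Delta(\rho))-\log(1/\delta)\le\ell^\ve_\cO(\rho)=C^\ve_{d,\cO}(\rho)\le D_H^{\ve^2}(\rho\|\Delta(\rho)).
\end{equation}
Consequently,
\[
 C^\ve_{d,\cO}(\rho^{\ox n})=\ell^\ve_\cO(\rho^{\ox n})=nD(\rho\|\Delta(\rho))+\sqrt{nV(\rho\|\Delta(\rho))}\,\Phi^{-1}(\ve^2)+O(\log n).
\]
\end{theorem}

\begin{proof}
The three relations in~\eqref{eq:sand} follow, in order, from Proposition~\ref{prop:one}(a) and $\id\in\cO$, from Theorem~\ref{thm:equal}, and from Proposition~\ref{prop:one}(b) and $\cO\subseteq\MIO$. Apply~\eqref{eq:sand} to $\rho^{\ox n}$ with $\delta=n^{-1/2}$ for large $n$, and expand both ends by Lemma~\ref{lem:stein}.
\end{proof}

\begin{remark}\label{rem:third}
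The proof places the remainder between $-\frac12\log n-O(1)$ and $\log n+O(1)$. When the variance is positive, one may replace Lemma~\ref{lem:stein} by the much deeper expansion of Grootveld and Wilde~\cite[Theorem~2.1]{GW26}. Its remainder is $\frac12\log n+O(1)$, uniformly for error parameters in compact subsets of $(0,1)$. Then~\eqref{eq:sand} places our remainder between $-O(1)$ and $\frac12\log n+O(1)$.
\end{remark}

\section{Coherence distillation and randomness extraction with assistance}\label{sec:as}

\subsection{Resource theory of coherence for two parties}

A state on $AB$ is \emph{quantum-incoherent} if it is fixed by $\Delta_B$. The class QIP consists of the channels $AB\to A'B'$ that map quantum-incoherent states to quantum-incoherent states. It is closed under composition.

Four smaller classes are also considered~\cite{CSR16,SRBL17}. In LQICC the parties communicate classically, Alice's local operations are arbitrary, and Bob's are incoherent. In SQI the Kraus operators are products whose factor on Bob's side is incoherent. The classes LICC and SI impose Bob's restriction on Alice as well. A channel in any of these four classes is a sum of product maps whose factor on Bob's side preserves diagonal operators. Thus every $\cF\in\{\LICC,\LQICC,\SI,\SQI,\QIP\}$ satisfies
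\begin{equation}\label{eq:class}
 \id\in\cF\subseteq\QIP,
\end{equation}
and this is all that we use about the smaller classes.

\subsection{Frameworks of assisted distillation and extraction}

The one-shot assisted distillable coherence is
\[
 C^\ve_{d,\cF}(\rho_{AB}):=\sup\{\log|B'|:\ \Lambda_{AB\to A'B'}\in\cF,\ P(\tr_{A'}\Lambda(\rho_{AB}),\Psi_{B'})\le\ve\}.
\]
In assisted extraction the parties apply $\Lambda\in\cF$, after which Bob measures $B'$ and hashes the outcome. Eve holds the original reference system and the environment of $\Lambda$, but not $A'$. In other words, she holds the purifying system of $\Lambda(\rho_{AB})$. Taking $Q=A'B'$ and $M_b=\one_{A'}\ox\proj b$, the one-shot assisted extractable randomness is
\[
 \ell^\ve_\cF(\rho_{AB}):=\sup\{\log m:\ \Lambda\in\cF,\ f\text{ takes values in }\{1,\dots,m\},\ \dsec(\Lambda(\rho_{AB}),f)\le\ve\}.
\]

\subsection{Relation between assisted distillation and extraction}

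\begin{theorem}[One-shot equality with assistance]\label{thm:equalA}
For every state $\rho_{AB}$ and every $\ve\in[0,1]$,
\[
 C^\ve_{d,\QIP}(\rho_{AB})=\ell^\ve_\QIP(\rho_{AB}).
\]
\end{theorem}

\begin{proof}
By Proposition~\ref{prop:lift}, a lift $\Gamma_{A'B'\to L}$ satisfies $\Gamma\circ\Delta_{B'}=\Delta_L\circ\Gamma$. It thus belongs to QIP, with $L$ held by Bob and a trivial output for Alice. So $\Gamma\circ\Lambda\in\QIP$ whenever $\Lambda\in\QIP$, and~\eqref{eq:lift} gives $\ell^\ve_\QIP\le C^\ve_{d,\QIP}$. The channel $\tr_{A'}$ is a lift of the identity function, with $W_k=\one_{A'}\ox\bra k$, so~\eqref{eq:lift} also gives the reverse inequality.
\end{proof}

\subsection{Second order analysis}

\begin{theorem}[Second order expansion with assistance]\label{thm:secondA}
Let $\rho=\rho_{AB}$ be a state, let $\ve\in(0,1)$ and let $\cF\in\{\LICC,\LQICC,\SI,\SQI,\QIP\}$. For every $\delta\in(0,\ve^2]$,
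\begin{equation}\label{eq:sandA}
 D_H^{\ve^2-\delta}(\rho\|\Delta_B(\rho))-\log(1/\delta)\le\ell^\ve_\cF(\rho)\le\ell^\ve_\QIP(\rho)=C^\ve_{d,\QIP}(\rho)\le D_H^{\ve^2}(\rho\|\Delta_B(\rho)).
\end{equation}
Consequently, each of $C^\ve_{d,\QIP}(\rho^{\ox n})$ and $\ell^\ve_\cF(\rho^{\ox n})$ equals
\[
 nD(\rho\|\Delta_B(\rho))+\sqrt{nV(\rho\|\Delta_B(\rho))}\,\Phi^{-1}(\ve^2)+O(\log n).
\]
\end{theorem}

\begin{proof}
The first two inequalities follow from Proposition~\ref{prop:one}(a) and~\eqref{eq:class}, and the equality is Theorem~\ref{thm:equalA}. If $\Lambda\in\QIP$, then $\tr_{A'}\circ\Lambda$ maps $\Delta_B(\rho)$ to an incoherent state, so Proposition~\ref{prop:one}(b) gives the last inequality. Apply~\eqref{eq:sandA} to $\rho^{\ox n}$ with $\delta=n^{-1/2}$ and use Lemma~\ref{lem:stein}.
\end{proof}

\begin{remark}
The assisted expansion is stated in~\cite{HFW21} for $\ve\in[0,1]$. At the endpoints $\Phi^{-1}(\ve^2)$ is infinite, so $(0,1)$ is the full range in which the formula has a meaning. As in that paper, assisted \emph{distillation} is characterized only under QIP. Remark~\ref{rem:third} applies here as well.
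\end{remark}

\section{Strong converse property}\label{sec:sc}

Consider any of the tasks in Theorems~\ref{thm:second} and~\ref{thm:secondA}, and a sequence of protocols that produce at least $nr$ bits from $\rho^{\ox n}$, where $r>D(\rho\|\Delta(\rho))$. For each fixed $\ve\in(0,1)$, the optimal yield at error $\ve$ is $nD(\rho\|\Delta(\rho))+O(\sqrt n)$, which is eventually less than $nr$. The errors of the protocols therefore eventually exceed $\ve$. Since $\ve$ is arbitrary, they tend to one.

\section{Expansion of the hypothesis testing relative entropy}\label{sec:stein}

It remains to prove Lemma~\ref{lem:stein}. Nothing in this section is new: the test is Li's~\cite{Li14}, and the converse is a form of the argument of Nussbaum and Szko\l a~\cite{NS09}.

Write $\rho=\sum_xr_x\proj{v_x}$ with $0<r_1\le r_2\le\cdots$, and write $\sigma=\sum_ys_y\proj{u_y}$ in a complete eigenbasis. Let $Z:=\log(r_x/s_y)$, where the pair $(x,y)$ has probability $r_x|\langle u_y|v_x\rangle|^2$. The support condition makes $Z$ finite. The identity
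\[
 \bra{u_y}(\log\rho-\log\sigma)\ket{v_x}=\log(r_x/s_y)\,\langle u_y|v_x\rangle\qquad(s_y>0)
\]
shows that $Z$ has mean $D:=D(\rho\|\sigma)$ and variance $V:=V(\rho\|\sigma)$.

\begin{lemma}\label{lem:tests}
Let $z\in\mathbb R$.
\begin{enumerate}
\item[(a)] Some test $T$ satisfies $\tr[\rho(\one-T)]\le\Pr[Z<z]$ and $\tr[\sigma T]\le2^{-z}$.
\item[(b)] Every test $T$ satisfies $\sqrt{\Pr[Z\le z]}\le\sqrt{\tr[\rho(\one-T)]}+\sqrt{2^z\tr[\sigma T]}$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Let $N_x$ project onto the eigenspaces of $\sigma$ with eigenvalue at most $2^{-z}r_x$, so that $N_1\le N_2\le\cdots$. Let $T$ project onto the span of the vectors $N_x\ket{v_x}$. Since $T\ket{v_x}$ is the point of this span nearest to $\ket{v_x}$,
\[
 \tr[\rho(\one-T)]=\sum_xr_x\big\|(\one-T)\ket{v_x}\big\|^2\le\sum_xr_x\big\|(\one-N_x)\ket{v_x}\big\|^2=\Pr[Z<z].
\]
Apply Gram--Schmidt to the vectors $N_x\ket{v_x}$ in order, skipping dependent ones. This gives an orthonormal basis $\{\ket{w_x}\}$ of the span with $\ket{w_x}$ in the range of $N_x$. Hence $\tr[\sigma T]=\sum_x\bra{w_x}\sigma\ket{w_x}\le2^{-z}\sum_xr_x=2^{-z}$.

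(b) For the pairs $(x,y)$ with $r_x\le2^zs_y$,
\[
 \sqrt{r_x}\,|\langle u_y|v_x\rangle|\le\sqrt{r_x}\,|\bra{u_y}(\one-T)\ket{v_x}|+\sqrt{2^zs_y}\,|\bra{u_y}T\ket{v_x}|.
\]
Take Euclidean norms over these pairs. The left side gives $\sqrt{\Pr[Z\le z]}$. The two terms on the right give at most $\sqrt{\tr[\rho(\one-T)^2]}$ and $\sqrt{2^z\tr[\sigma T^2]}$. Finally use $(\one-T)^2\le\one-T$ and $T^2\le T$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:stein}]
In product eigenbases, the variable $Z_n$ of the pair $(\rho^{\ox n},\sigma^{\ox n})$ is a sum of $n$ independent copies of $Z$. We claim that for large $n$ there are numbers $z_-$ and $z_+$, both equal to $nD+\sqrt{nV}\,\Phi^{-1}(\alpha)+O(1)$, such that
\begin{equation}\label{eq:quant}
 \Pr[Z_n<z_-]\le\alpha_n,\qquad \Pr[Z_n\le z_+]\ge\alpha_n+3/\sqrt n .
\end{equation}
If $V=0$, take $z_\pm=nD$. If $V>0$, the Berry--Esseen theorem~\cite[Section~XVI.5]{Fel71} gives a constant $\kappa$ such that
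\[
 \big|\Pr[Z_n\le nD+t\sqrt{nV}]-\Phi(t)\big|\le\kappa/\sqrt n\qquad\text{for all $n$ and $t$}.
\]
Take $z_\pm=nD+\sqrt{nV}\,\Phi^{-1}\big(\alpha_n\pm(\kappa+3)/\sqrt n\big)$. Then~\eqref{eq:quant} holds, and $z_\pm$ have the stated form because $\Phi^{-1}$ is Lipschitz near $\alpha$.

Lemma~\ref{lem:tests}(a) now gives $D_H^{\alpha_n}(\rho^{\ox n}\|\sigma^{\ox n})\ge z_-$. Since $\alpha_n+3/\sqrt n\ge(\sqrt{\alpha_n}+1/\sqrt n)^2$, Lemma~\ref{lem:tests}(b) shows that every feasible test has $2^{z_+}\tr[\sigma^{\ox n}T]\ge1/n$. Hence $D_H^{\alpha_n}(\rho^{\ox n}\|\sigma^{\ox n})\le z_++\log n$.
\end{proof}

\section{Conclusions}

The results of Hayashi, Fang and Wang follow from two facts about lifts of a hash function. The best lift has exactly the error of the corresponding extraction protocol, and the lift given by the polar decomposition has an error that can be bounded by completing a square. The one-shot bounds obtained in this way have a single slack parameter and no spectral correction.

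Two questions raised in~\cite{HFW21} are not settled by this argument. One is whether a free operation applied before the measurement can improve the third order term; for positive variance, Remark~\ref{rem:third} limits the gain to $\frac12\log n+O(1)$. The other is what assisted distillation can achieve under classes smaller than QIP. Our lift acts jointly on $A$ and $B$, so it gives no protocol in those classes.

\end{document}
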